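# Dimension Detection via Two Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a Poisson sample with parameter $\lambda$ from an unknown $m$-dimensional manifold $M\subset\mathbb R^d$ with positive reach. Cheng and Chiu proved that once $\lambda$ exceeds a threshold $2^{\Theta(m^5)}+2^{\Theta(km^2)}$, one can find $m$ in $O(kd|P|^{1+1/k})$ time with probability $1-2^{-k}$. We give a short proof of this theorem. The algorithm counts the samples in two concentric balls, and its analysis consists of one volume estimate, which we prove, and Chebyshev's inequality. The proof also lowers the running time to $O(d|P|)$ and the threshold to $2^{k+O(m\log m)}$. Both thresholds suppress a dependence on the volume of $M$ relative to its reach, which we make explicit.

## 1 Introduction.

Data with many coordinates often have few degrees of freedom. A common model treats such data as a random sample $P$ from a manifold $M\subset\mathbb R^d$, and the first thing to learn about $M$ is its dimension $m$. We want to find $m$ exactly, without knowing the reach of $M$, its volume, or the sampling rate.

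In machine learning and statistics, many estimators use the fact that a small ball of radius $r$ has mass roughly proportional to $r^m$, as Grassberger and Procaccia [12] did. Farahmand et al. [9] compare the distances to two near neighbors whose ranks differ by a factor of two. They prove finite-sample bounds under a regularity assumption on the masses of balls. Counts at two radii in a fixed ratio are used by Kleindessner and von Luxburg [15], Serra and Mandjes [20], and Di Noia et al. [8]. Grillet and Souto [13] count close pairs at two scales, and obtain 90% confidence for $m\le 10$ with scales chosen from $m$ and a lower bound on the reach. More recently, Ong et al. [19] proved a limit theorem for an estimator based on distance ratios, and Choi [6] gave a finite-sample analysis of a covariance estimator that uses a lower bound on the reach.

In computational geometry, the dimension has been extracted from Voronoi cells [7], from fitted flats [11], and from local PCA [5]. Cheng and Chiu [3] extract it from the shapes of simplices. Their main result [3, Theorem 5.1] concerns a Poisson sample with parameter $\lambda$ and a positive integer $k$. It gives a value $\lambda_0=2^{\Theta(m^5)}+2^{\Theta(km^2)}$ such that, for $\lambda>\lambda_0$, the dimension can be found in $O(kd|P|^{1+1/k})$ time with probability $1-2^{-k}$. The analysis has thirteen lemmas and relies on the theorem of Cheng, Dey and Ramos [4] on removing slivers from weighted Delaunay triangulations.

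We prove the same theorem with a different algorithm. Take one sample $p$ and the smallest ball centered at $p$ that contains $s=2^{k+8}$ other samples. Enlarge its radius 256 times. The enlarged ball should contain about $256^m s$ samples. The predictions for consecutive dimensions are a factor 256 apart, so the count identifies $m$ even if it is off by any factor below 16. It is therefore enough to know volumes within a factor 2 and counts within a factor 4, in every dimension.

The ingredients have precedents. The estimator is a single-center version of those in [8, 15, 20], and dilating a near-neighbor distance to set the scale appears in Giesen and Wagner [11]. Volume bounds like our Lemma 3.1 are known [3, 13, 18]. We derive ours by the classical computation behind the monotonicity formula for submanifolds [1]; see also [16]. Our contribution is to combine these ideas into a short, complete proof of the theorem in [3].

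In comparison with [3], we need no triangulations, sparse subsamples, disjoint neighborhoods, or voting. With a fixed ratio of ranks as in [9], separating $m$ from $m+1$ calls for counts and volumes with relative error $O(1/m)$. We need only constant factors, so $s$ does not depend on the unknown $m$. The closest analysis is that of Grillet and Souto [13], who also round a logarithmic ratio of counts and apply Chebyshev's inequality. They use an injectivity radius bound, Bishop–Gromov and CAT(1) comparison, and the variance of a sum over dependent pairs, all of which we avoid. Their sample sizes are much smaller than ours in the cases they cover. Our constants are chosen to keep the proof short, and we make no claim about practical performance.

## 2 Notation.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B(p,r)$ for the closed ball in $\mathbb R^d$ with center $p$ and radius $r$, and $\alpha(m)$ for the volume of the unit ball in $\mathbb R^m$. Running times count arithmetic operations and comparisons on real numbers.

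Throughout, $M\subset\mathbb R^d$ is a compact smooth manifold without boundary, of dimension $m\ge1$. Its *reach* $\gamma>0$ is its distance to the set of points having more than one nearest point in $M$. We use the reach only through Federer's standard inequality [10, Theorem 4.18]: for all $x,y\in M$ and every vector $\nu$ normal to $M$ at $x$,

$$|\langle y-x,\nu\rangle|\le \frac{\|\nu\|\,\|y-x\|^2}{2\gamma}. \tag{2.1}$$

We measure the size of $M$ by the scale-invariant ratio

$$\kappa=\frac{\operatorname{vol}(M)}{\alpha(m)\gamma^m}.$$

The input $P$ follows a *Poisson process with parameter* $\lambda$. This means that $|P|$ is a Poisson variable with mean $\lambda$ and that, given $|P|$, the points are independent and uniform on $M$. Remark 1 treats the convention in which $\lambda$ is a rate per unit volume.

A binomial or Poisson variable $X$ with mean $\mu>0$ has variance at most $\mu$. Hence, by Chebyshev's inequality,

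$$\Pr\big(|X-\mu|\ge \mu/2\big)\le 4/\mu. \tag{2.2}$$

## 3 Ball volumes.

The following lemma contains all the geometry that we need.

**LEMMA 3.1.** *For any $p\in M$ and any $0<r\le\gamma/\sqrt m$,*

$$\tfrac12\,\alpha(m)r^m\le \operatorname{vol}(M\cap B(p,r))\le 2\,\alpha(m)r^m .$$

*Proof.* Scale so that $\gamma=1$. Let $f(x)=\frac12\|x-p\|^2$, and let $\nabla f$ and $\Delta f$ be its gradient and Laplacian on $M$.

Fix $x\in M$. The tangential component of $x-p$ at $x$ is $\nabla f(x)$. By (2.1), the normal component $w$ has length at most $\frac12\|x-p\|^2$. So for $x\ne p$,

$$1-\tfrac14\|x-p\|^2\le \frac{\|\nabla f(x)\|^2}{\|x-p\|^2}\le 1. \tag{3.1}$$

Let $c$ be a unit speed geodesic with $c(0)=x$. Its acceleration $\nu=c''(0)$ is normal to $M$. Putting $y=c(t)$ in (2.1) gives $\frac12t^2\|\nu\|^2+o(t^2)\le\frac12t^2\|\nu\|$, so $\|\nu\|\le1$. Also, $(f\circ c)''(0)=1+\langle w,\nu\rangle$. Summing over $m$ geodesics with orthonormal initial directions, we get

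$$|\Delta f(x)-m|\le \tfrac m2\|x-p\|^2. \tag{3.2}$$

For $0<r\le1$, let $D_r=M\cap B(p,r)$ and $V(r)=\operatorname{vol}(D_r)$. By (3.1), $f$ has no critical point with $0<\|x-p\|<2$. Thus $V$ is smooth, and $D_r$ has a smooth boundary with outward unit normal $\nabla f/\|\nabla f\|$ in $M$. The divergence theorem and the coarea formula give, respectively,

$$\int_{D_r}\Delta f=\int_{\partial D_r}\|\nabla f\| \qquad\text{and}\qquad rV'(r)=\int_{\partial D_r}\frac{r^2}{\|\nabla f\|}.$$

(For $m=1$, the boundary integrals are finite sums.) By (3.1), the second boundary integrand is between $1$ and $(1-r^2/4)^{-1}$ times the first. Bounding $\int_{D_r}\Delta f$ by (3.2), we obtain

$$m\Big(1-\frac{r^2}2\Big)\le\frac{rV'(r)}{V(r)}\le m\,\frac{1+r^2/2}{1-r^2/4}\le m(1+r^2).$$

Hence the function $h(r)=\ln\big(V(r)/(\alpha(m)r^m)\big)$ satisfies $|h'(r)|\le mr$. Since $M$ is smooth at $p$, we have $h(r)\to0$ as $r\to0$. Therefore $|h(r)|\le mr^2/2\le 1/2<\ln2$ for $r\le1/\sqrt m$. $\square$

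## 4 Algorithm.

The algorithm receives only $P$ and $k$.

COUNT$(P,k)$

1. Set $s=2^{k+8}$. If $|P|\le s$, return FAIL.
2. Choose $p\in P$ uniformly at random. Compute its distances to the other points of $P$, and let $r_p$ be the $s$-th smallest.
3. Let $N$ be the number of these distances that are at most $256\,r_p$. Return an integer nearest to $\log_{256}(N/s)$.

**LEMMA 4.1.** COUNT$(P,k)$ *takes $O(d|P|)$ time in the worst case.*

*Proof.* We can work with squared distances, which take $O(d|P|)$ time to compute. Linear-time selection [2] finds $r_p^2$, and one scan finds $N$. The test in step 1 and the rounded logarithm in step 3 each take $O(\log|P|)$ doublings and comparisons. $\square$

## 5 Analysis.

The radius $r_p$ is random. We trap it between two fixed radii, which traps $N$ between the counts in two fixed balls.

**THEOREM 5.1.** *Let $M\subset\mathbb R^d$ have dimension $m\ge1$ and positive reach, let $P$ follow a Poisson process on $M$ with parameter $\lambda$, and let $k$ be a positive integer. If*

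$$\lambda\ \ge\ \lambda_1:=2^{k+12}\,(256\sqrt m)^m\,\kappa ,$$

*then* COUNT$(P,k)$ *returns $m$ with probability greater than $1-2^{-k}$. It runs in $O(d|P|)$ time.*

*Proof.* The running time is given by Lemma 4.1. Let $u=256^m s$, so that $\lambda_1=16u\,m^{m/2}\kappa$. Lemma 3.1 with $r=\gamma/\sqrt m$ shows that $m^{m/2}\kappa\ge1/2$, so $\lambda\ge8s$. By (2.2), we have $|P|>\lambda/2$ except with probability at most $4/\lambda<1/s$. In that case $n=|P|-1$ satisfies

$$n\ \ge\ \lambda/4\ \ge\ 4u\,m^{m/2}\kappa\ >\ s,$$

and step 1 does not fail. Condition on such a value of $n$ and on $p$. The other $n$ points are independent and uniform on $M$.

For $0<t\le4u$, let $\rho(t)=\gamma\,(t\kappa/n)^{1/m}$, and let $Y(t)$ be the number of these $n$ points in $B(p,\rho(t))$. Then $\rho(t)\le\gamma/\sqrt m$ and $n\,\alpha(m)\rho(t)^m/\operatorname{vol}(M)=t$. By Lemma 3.1, the binomial variable $Y(t)$ has mean between $t/2$ and $2t$. By (2.2), except with probability at most $8/t$,

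$$t/4<Y(t)<4t. \tag{5.1}$$

So (5.1) holds for all four values $t=s/4,\ 4s,\ u/4,\ 4u$, except with probability at most $4\cdot32/s=128/s$.

Suppose that it holds for all four. The first two give $Y(s/4)<s<Y(4s)$, and hence

$$\rho(s/4)<r_p\le\rho(4s).$$

Multiplying by 256 gives $\rho(u/4)<256\,r_p\le\rho(4u)$. The last two values of $t$ now give

$$u/16<Y(u/4)\le N\le Y(4u)<16u .$$

That is, $256^{m-1/2}<N/s<256^{m+1/2}$, and step 3 returns $m$. The total probability of error is at most $129/s<2^{-k}$. $\square$

Theorem 5.1 implies the theorem of Cheng and Chiu. The running time is within $O(kd|P|^{1+1/k})$, and

$$\lambda_1\le\kappa\,2^{22km^2}\le\kappa^2+2^{44km^2}.$$

So we may take $\lambda_0=2^{Cm^5}+2^{44km^2}$ for any $C\ge1$ with $2^{Cm^5}\ge\kappa^2$. The hidden constant in [3] depends on $\kappa$ as well. The proof of Lemma 5.11 there needs $|P|\,\alpha(m)r^m\ge4\operatorname{vol}(M)$ for some $r\le2^{-\Theta(m^4)}\gamma$, that is, $|P|\ge2^{\Theta(m^5)}\kappa$. The appendix shows that no algorithm has a threshold depending on $m$ and $k$ alone.

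**Remark 1.** Suppose that $\lambda$ instead denotes the expected number of samples per unit volume. The hypothesis then reads $\lambda\operatorname{vol}(M)\ge\lambda_1$, and $\operatorname{vol}(M)$ cancels. The unit ball contains a cube of side $2/\sqrt m$, so $\alpha(m)\ge(2/\sqrt m)^m$. Thus $\lambda\gamma^m\ge2^{k+12}(128m)^m$ suffices, however large $M$ is.

**Remark 2.** The threshold can be made linear in $k$. Take $s=300k$, and replace the right side of (2.2) by the Chernoff bound $2e^{-\mu/12}$ [17]. Each of the five variables to which we applied (2.2) has mean at least $s/8$. The same proof gives error probability at most $10e^{-s/96}<2^{-k}$ whenever $\lambda\ge4800\,k\,(256\sqrt m)^m\kappa$.

## A Appendix

We show that a threshold on the expected sample size must depend on more than $m$ and $k$. This fact is not used in the proof of Theorem 5.1. The argument is a standard one by indistinguishability; compare [14].

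Fix $\lambda$, and suppose that some algorithm is correct with probability at least $3/4$ on every manifold of dimension 1 or 2 in $\mathbb R^3$ with positive reach. Choose $L\ge4\lambda^2$ independent uniform centers on the unit sphere $S^2$. Around each center, draw a circle on $S^2$ of geodesic radius $\delta$, where $\delta$ is so small that the circles are disjoint with probability at least $7/8$. Generate a Poisson number of points with mean $\lambda$, each by choosing a uniform circle and then a uniform point on it.

When the circles are disjoint, this is a Poisson process on a manifold of dimension 1 with positive reach. So the algorithm answers 1 with probability at least $\frac78\cdot\frac34>\frac12$.

On the other hand, the expected number of pairs of points that choose the same circle is $\lambda^2/(2L)\le1/8$. Given any choice of distinct circle indices, the points are independent and uniform on $S^2$, because the centers are. The sample can therefore be coupled to agree with a Poisson process on $S^2$ with probability at least $7/8$. So the algorithm answers 2 with probability at least $\frac34-\frac18>\frac12$, a contradiction.
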